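# Bandwidth selection for data with near-ties: a sharp threshold for Stone's theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** For independent data, Stone's theorem says that cross-validation is asymptotically as good as the best bandwidth, at every bounded density. We consider $n$ unlabelled records in $\mathbb R^d$ in which each independent value occurs at most $m$ times. Each copy is moved by at most $\varepsilon_n\to0$, by noise that is independent of the values and independent between groups of copies. Error is measured against the density of the records. For a regular nonnegative kernel and known $m\ge2$ and $\varepsilon_n$, we prove that a selector which is optimal in probability at every bounded density exists if and only if $\varepsilon_n^d=O(\log n/n)$. For bounded densities of Sobolev smoothness $0<s<2$, the necessary and sufficient condition is $\varepsilon_n=O(n^{-1/(2s+d)})$. The logarithmic threshold is reached by estimating the penalty in cross-validation from the largest local counts in the sample.

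**Keywords** Cross-validation · Near-ties · Kernel density estimator · Erdős–Rényi law

## 1 Introduction

The strongest theoretical argument for least squares cross-validation is due to Stone (1984). Given independent observations from any bounded density, the integrated square error of the selected estimate, divided by the smallest error attainable with any bandwidth, tends to one. No smoothness is required.

Ties can destroy this property (Silverman 1986, p. 51). Chiu (1991) and Savchuk et al. (2010) give criteria that resist rounding. Żychaluk and Patil (2008) propose adding a little noise before cross-validating; Nagler (2018) studies the related jittering estimator. Żychaluk and Patil distinguish ties caused by rounding from ties that arise naturally, while each observation still has the density of interest. Their theory for the second case treats the observations as independent. Such ties, however, can only come from dependence, as when a unit is entered twice. Noise preserves this dependence and turns the ties into near-ties. Near-ties also arise directly from repeated measurements whose labels have been lost.

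Existing methods for dependent data use information that is missing here. Hart and Vieu (1990) leave out neighbours in time, and Hall et al. (1995) study functions of a Gaussian process. Sköld and Roberts (2003) and Kim et al. (2016) correct the bandwidth for a smooth density when the data are the ordered output of a Markov chain.

We ask how far unlabelled copies can be moved apart before Stone's conclusion becomes unattainable by any method. On the line, one might expect the answer to be the typical spacing $1/n$, beyond which a copy is no longer close enough to stand out. The answer is $\log n/n$. A rough density can imitate the excess of close pairs that copies produce, but its boundedness limits how well it can imitate the most crowded cells. We also find the threshold for each Sobolev smoothness between zero and two.

Two older ideas enter the proofs. Maxima over windows of logarithmic size can determine a distribution (Bártfai 1966; Erdős and Rényi 1970). Clustering can be confused with a fluctuating intensity (Bartlett 1964). In particular, a process of singles and pairs is formally a Poisson process with Gaussian intensity (Kemp and Kemp 1966; Milne and Westcott 1972). We show that the two effects meet at the same scale.

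## 2 Definitions

For a function $L$ on $\mathbb R^d$, write $L_h(x)=h^{-d}L(x/h)$ and $R(L)=\|L\|^2=\int L^2$. Given records $Y_1,\dots,Y_n$ and a kernel $K$ with characteristic function $\kappa$, the estimator is
$$\hat f_h(x)=\frac1n\sum_{a=1}^nK_h(x-Y_a).$$
Let $\mathcal F_s$ be the class of bounded densities in the Sobolev space $H^s(\mathbb R^d)$. Thus $\mathcal F_0$ consists of all bounded densities.

### 2.1 Near-ties

Fix an integer $m\ge2$ and a sequence $\varepsilon_n\to0$.

**Definition 1** A *design* consists of a partition of $\{1,\dots,n\}$ into groups $G_j$ of size at most $m$, and a law for displacements $U_1,\dots,U_n$ with $|U_a|\le\varepsilon_n$. The vectors $(U_a)_{a\in G_j}$ are independent for different $j$ and otherwise arbitrary. The records are
$$Y_a=X_j+U_a,\qquad a\in G_j,$$
where the $X_j$ are independent with density $f$ and are independent of the displacements.

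Only the records are observed. The design is unknown and may change arbitrarily with $n$. Let $f_Y$ be the average of the densities of the $Y_a$, and put $\mathrm{ISE}(h)=\|\hat f_h-f_Y\|^2$. Without displacements, $f_Y=f$.

**Definition 2** A selector $\hat h$ is *optimal on* $\mathcal F_s$ if, for every $f\in\mathcal F_s$ and every sequence of designs,
$$\mathrm{ISE}(\hat h)\big/\inf_{h>0}\mathrm{ISE}(h)\to1\quad\text{in probability}.$$

The ties are summarised by the measure $\sigma_n$ and its Fourier transform,
$$\sigma_n=\frac1n\sum_j\sum_{a,b\in G_j}\mathrm{Law}(U_a-U_b),\qquad S_n(t)=\frac1n\sum_jE\Big|\sum_{a\in G_j}e^{it\cdot U_a}\Big|^2 .$$
We have $0\le S_n\le m$, and $S_n(0)=1+2N/n$, where $N$ counts the unordered pairs of records that share a group.

### 2.2 Cross-validation with near-ties

With $K^*=K*K-2K$ and a bounded function $S$, define
$$M_S(h)=\frac1{n^2}\sum_{a,b}K^*_h(Y_a-Y_b)+\frac{2}{n(2\pi)^d}\int\kappa(ht)S(t)\,dt. \tag{1}$$
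The usual cross-validation score is $M_1$. Our selectors minimise $M_{\hat S}$ over $I_n=[n^{-1/d},1]$, for one of two estimates $\hat S$.

*The pair estimate.* Fix a smooth, even, compactly supported $\Psi$ that equals one on $\{|x|\le2\}$ and has $\int x^\alpha\Psi=0$ for $|\alpha|\le3$. With $r=\max(\varepsilon_n,n^{-1/(2s+d)})$, take the constant function
$$\hat S=\frac1n\sum_{a,b}\Psi\Big(\frac{Y_a-Y_b}{r}\Big). \tag{2}$$

*The extreme-count estimate.* Suppose that $n\varepsilon_n^d\le A_0\log n$. For $\lambda>0$, put $\ell=(\lambda/n)^{1/d}$ and $V_z=\ell(z+[0,1)^d)$, $z\in\mathbb Z^d$. Let $g_0=1$, and let $g_t(x)=1+\cos(t\cdot x)$ for nonzero $t$ in the lattice $(2\pi/\ell)\mathbb Z^d$. Define
$$Z_z(t)=\sum_{a:\,Y_a\in V_z}g_t(Y_a),\qquad Z(t)=\max_zZ_z(t).$$
Let $\hat F$ be $Z(0)/\lambda$ computed with $\lambda=\log^2n$.

For $j\ge1$, take $\lambda=k_j\log n$, with the constants $k_j$ of Lemma 2 in the Appendix. At lattice points, set
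$$\hat v(t)=\frac{(Z(t)-\hat F\lambda)^2}{2\hat F\lambda\log n},\qquad \hat S_j(0)=\hat v(0),\qquad \hat S_j(t)=2\{\hat v(t)-\hat v(0)\}\quad(t\ne0).$$
For $|t|\le\omega_n=n^{1/d}\log n$, use the value at a nearest lattice point. For $|t|>\omega_n$, use zero.

Finally, put $j_0=\lceil2/\hat F\rceil$. In the manner of Lepski (1990), let $\hat\jmath$ be the largest $j\in[j_0,j_0+n]$ such that
$$\|\hat S_j-\hat S_i\|_\infty\le2/i\quad\text{for all }j_0\le i\le j. \tag{3}$$
The estimate is $\hat S=\hat S_{\hat\jmath}$.

## 3 Main results

We first describe the criterion and then the bandwidths. All proofs are in the Appendix. We assume throughout:

(A1) $K$ is a symmetric Lipschitz probability density with its maximum at the origin;

(A2) $K(x)+|\nabla K(x)|\le Ce^{-|x|}$ almost everywhere, and $\kappa$ is integrable.

The Gaussian kernel and the univariate Epanechnikov kernel qualify.

### 3.1 Criterion functions

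Put
$$B(h)=\|K_h*f_Y-f_Y\|^2,\qquad D_L(h)=\frac1n\int L_h\,d\sigma_n,\qquad A(h)=B(h)+D_{K*K}(h).$$
Since $\sigma_n$ has mass at most $m$ and an atom of size at least one at the origin,
$$\frac{R(K)}{nh^d}\le D_{K*K}(h)\le\frac{mR(K)}{nh^d}. \tag{4}$$

**Theorem 1** *Let $f$ be a bounded density, or a uniformly bounded and tight sequence of densities. For every sequence of designs there are random variables $C_n$, free of $h$, such that*
$$\sup_{h>0}\frac{|\mathrm{ISE}(h)-A(h)|+|M_{S_n}(h)-C_n-A(h)|}{A(h)}\to0\quad\text{in probability}.$$

Thus knowledge of $S_n$ would be enough for optimal selection, even without the labels.

### 3.2 Cross-validation bandwidth

**Theorem 2**

(i) *If $n\varepsilon_n^d=O(\log n)$, the selector based on the extreme-count estimate is optimal on $\mathcal F_0$.*

(ii) *If $0\le s<2$ and $n\varepsilon_n^{2s+d}=O(1)$, the selector based on the pair estimate is optimal on $\mathcal F_s$.*

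Neither selector uses a bound on any norm of $f$, and the second does not use $m$. The converse applies to all selectors, including randomised ones, and needs only an arbitrarily small proportion of pairs.

**Theorem 3** *Suppose that either $s=0$ and $\limsup n\varepsilon_n^d/\log n=\infty$, or $0<s<2$ and $\limsup n\varepsilon_n^{2s+d}=\infty$. For every $p>0$ there is $\eta=\eta(K,p)>0$ with the following property. For every selector $\hat h$ there are a fixed, compactly supported $f\in\mathcal F_s$ and a sequence of designs, with groups of size at most two and $N\le pn$, such that*
$$\limsup_{n\to\infty}P\Big\{\mathrm{ISE}(\hat h)>(1+\eta)\inf_{h>0}\mathrm{ISE}(h)\Big\}\ge\frac13 .$$

Together these theorems give the thresholds.

**Corollary 1** *For $0\le s<2$, a selector optimal on $\mathcal F_s$ exists if and only if*
$$\varepsilon_n=O\big((\log n/n)^{1/d}\big)\quad\text{when }s=0,\qquad\quad \varepsilon_n=O\big(n^{-1/(2s+d)}\big)\quad\text{when }0<s<2.$$

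*Remark 1* Our convergence is in probability, whereas Stone's is almost sure. The extreme-count estimate serves to locate the threshold, and we make no claim about its accuracy in samples of moderate size.

## 4 Examples

### 4.1 Noise added to duplicated data

Theorem 1 also describes ordinary cross-validation after noise has been added to natural ties. Let $\zeta=R(K)/\{4K(0)-2R(K)\}$ be the constant in Silverman's condition for failure.

**Proposition 1** *Let $f\in\mathcal F_2$, $\varepsilon_n=o(n^{-1/(d+4)})$ and $N/n\to\theta$. Let $h_*$ minimise $A$, and let $\hat h$ minimise $M_1$ over $[b_1h_*,b_2h_*]$, where $0<b_1<1<b_2$. Then, in probability,*
$$\frac{\hat h}{h_*}\to\max\bigg\{b_1,\ \Big(\frac{(1-\theta/\zeta)_+}{1+2\theta}\Big)^{1/(d+4)}\bigg\}.$$

On the line, therefore, noise of order $n^{-\gamma}$ with $\gamma>1/5$ leaves cross-validation undersmoothing whenever $\theta>0$. For the Epanechnikov kernel, $\zeta=1/3$, and $\theta=0.3$ gives the limit $0.57$ if $b_1$ is small.

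Theorem 2(ii) repairs this using only the noisy records: choose $s<2$ with $1/(2s+1)\le\gamma$. If the noise is symmetric, then $\|f_Y-f\|^2=O(n^{-4\gamma})=o(n^{-4/5})$, so the selector is also optimal for estimating $f$.

### 4.2 Random duplication

Convergence along every sequence of designs is the same as convergence uniformly over designs. By conditioning, Theorem 2 therefore covers random designs chosen independently of the $X_j$. An example is the union of $m$ files with unknown overlap, each with its own measurement errors as in Definition 1, when membership of the files is independent of the measured values.

## Appendix

We write $F=\|f\|_\infty$ and $\langle u,\alpha\rangle=\int u\,d\alpha$. The letters $c$ and $C$ denote positive constants that do not depend on $n$, $h$ or the design.

**Lemma 1** *With constants depending only on $K$, we have $B(h)\ge c_0B(h')$ for $h\ge h'$, and $|hB'(h)|\le CB(h)$. For $L\in\{K,K*K\}$,*
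$$\|L_h*f_Y-f_Y\|^2+\|h\partial_hL_h*f_Y\|^2\le CB(h).$$
*Under the assumptions of Theorem 1, also $B(h)\ge c\min(h^4,1)$.*

*Proof* Since $K$ is a symmetric density with finite variance, $1-\kappa(t)\asymp\min(|t|^2,1)$. Since $\operatorname{div}(xK)$ is integrable, also $|t\cdot\nabla\kappa(t)|\le C\min(|t|^2,1)$. The same holds for $\kappa^2$. If $\varphi_Y$ is the characteristic function of $f_Y$, then
$$B(h)\asymp\int\min(|ht|^4,1)\,|\varphi_Y(t)|^2\,dt, \tag{5}$$
and the first three claims follow by Plancherel's identity. Tightness gives $|\varphi_Y|\ge1/2$ on a fixed ball, which proves the last. □

Note that $|\varphi_Y|\le|\varphi|$, where $\varphi$ is the characteristic function of $f$. For fixed $f\in H^s$ with $0\le s<2$, dominated convergence shows that (5) is $o(h^{2s})$ as $h\to0$, uniformly over designs.

### Proof of Theorem 1

Let $\chi_j$ be $\sum_{a\in G_j}\delta_{Y_a}$ minus its expectation, and let $\Delta=n^{-1}\sum_j\chi_j$. Put
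$$T_L(h)=\langle L_h*f_Y-f_Y,\Delta\rangle,\qquad Q_L(h)=\langle L_h*\Delta,\Delta\rangle .$$
For $S=S_n$, the second term in (1) is $2D_K(h)$. Expanding the squares gives
$$\mathrm{ISE}=B+2(T_{K*K}-T_K)+Q_{K*K},$$
$$M_{S_n}=\mathrm{ISE}-2(Q_K-D_K)-2T_K+C_n,$$
where $C_n=-R(f_Y)-2\langle f_Y,\Delta\rangle$. It suffices to show that $T_L$ and $Q_L-D_L$ are uniformly $o_P(A)$ for $L\in\{K,K*K\}$.

By (4) and Lemma 1, $A$ varies by a bounded factor on each interval $[a,2a]$. Moreover, $A\ge c$ on $[1,\infty)$, and
$$\sum_{i\ge0}\frac1{nA(2^{-i})}\le C\sum_{i\ge0}\frac1{n2^{-4i}+2^{di}}\to0. \tag{6}$$
We use the following inequality for absolutely continuous functions:
$$\sup_{[a,2a]}H^2\le C\int_a^{2a}\{H(h)^2+(hH'(h))^2\}\,\frac{dh}h. \tag{7}$$

*Linear terms.* The groups are independent and each record has density at most $F$. Hence
$$E\langle u,\Delta\rangle^2\le mF\|u\|^2/n. \tag{8}$$
By Lemma 1 and (7), $E\sup_{[a,2a]}T_L^2/A^2\le C/\{nA(a)\}$. Thus (6) handles $h\le1$. For $h\ge1$, the process $\langle L_h*f_Y,\Delta\rangle$ and its derivative in $\log h$ have second moments at most $C/(nh^d)$, which can be summed over dyadic intervals. The remaining term $\langle f_Y,\Delta\rangle$ is $O_P(n^{-1/2})$.

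*Different groups.* Let $Q_L^{\circ}=n^{-2}\sum_{j\ne k}\langle L_h*\chi_j,\chi_k\rangle$. Terms belonging to different unordered pairs are orthogonal. Each has second moment at most $m^4FR(L)h^{-d}$. Hence
$$EQ_L^{\circ}(h)^2\le Cn^{-2}h^{-d}. \tag{9}$$
The derivative in $\log h$ obeys the same bound, since it has the same form with $-\operatorname{div}(xL)$ in place of $L$. The right side of (9) is at most $CA(h)/n$, and it is summable over dyadic $h\ge1$. So (6) and (7) give $\sup|Q_L^\circ|/A\to0$ in probability.

*The same group.* Convolution of $L_h$ with the density of a record is bounded by $F\int|L|$. Therefore
$$Q_L-Q_L^\circ=\frac1{nh^d}\cdot\frac1n\sum_j\sum_{a,b\in G_j}L\Big(\frac{U_a-U_b}h\Big)+O(n^{-1}), \tag{10}$$
uniformly in $h$. The first term has mean $D_L(h)$. The inner sums over $a,b$ are independent continuous functions of $h\in(0,\infty)$, with uniformly bounded size and total variation.

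Write each of them as a difference of bounded, continuous, nondecreasing functions. The averages of these parts have variance $O(1/n)$ at every $h$. The usual Glivenko–Cantelli argument, on a finite grid over which their means have small increments, gives uniform convergence of the centred averages to zero. Thus (10) equals $D_L+o_P(1/(nh^d))+O(1/n)$. Since $\inf nA\to\infty$, the proof is complete. □

### Proof of Proposition 1

For $h\asymp n^{-1/(d+4)}$, dominated convergence gives $B(h)\sim\beta h^4$ for some $\beta>0$. Also $D_L(h)\sim(1+2\theta)L(0)/(nh^d)$. Hence $A(h)\sim\beta h^4+(1+2\theta)R(K)/(nh^d)$, and $h_*$ has this order by (4) and Lemma 1. By Theorem 1,
$$M_1(h)-C_n=\beta h^4+\frac{R(K)(1-\theta/\zeta)}{nh^d}+o_P(n^{-4/(d+4)})$$
uniformly on the search interval. After rescaling $h$, each of the two leading expressions has a unique minimiser, and comparing them gives the result. □

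### Estimating $S_n$ from extreme counts

We use Kolmogorov's lower bound (Ledoux and Talagrand 1991, Lemma 8.1). For each $\eta>0$ there are $a_\eta,b_\eta>0$ with the following property. If a sum of independent centred variables, each bounded in absolute value by $w$, has variance $\varsigma^2$, and if $a_\eta\varsigma\le x\le b_\eta\varsigma^2/w$, then the sum exceeds $x$ with probability at least $\exp\{-(1+\eta)x^2/(2\varsigma^2)\}$.

**Lemma 2** *Let $n\varepsilon_n^d\le A_0\log n$. For every bounded density $f$ and every sequence of designs, $\hat F\to F$ in probability. There are constants $k_j$, depending only on $j,d,m,A_0$, such that for each fixed $j\ge1/F$,*
$$P\Big\{\sup_{|t|\le\omega_n}|\hat S_j(t)-S_n(t)|\le1/j\Big\}\to1 .$$

*Proof* In this proof $C$ depends only on $d$ and $m$. Take $\lambda=k\log n$ with $k$ fixed. Then $\rho=\varepsilon_n/\ell\le(A_0/k)^{1/d}$, which we may assume is below $1/2$. Only $O(\log^{d+1}n)$ lattice frequencies are used.

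*Step 1: moments.* Fix such a frequency $t$, and put
$$W_{jz}(x)=\sum_{a\in G_j}(g_t1_{V_z})(x+U_a)\in[0,2m],$$
so that $Z_z(t)=\sum_jW_{jz}(X_j)$. Define $v(0)=S_n(0)$ and $v(t)=S_n(0)+S_n(t)/2$ for $t\neq0$. Then $1\le v\le3m/2$.

For $t\ne0$ we have $\int_{V_z}g_t(x)g_t(x+u)\,dx=\ell^d\{1+\tfrac12\cos(t\cdot u)\}$. If $|u|\le2\varepsilon_n$, requiring also $x+u\in V_z$ changes this integral by at most $C\rho\ell^d$. Integrating against $\sigma_n$, and treating $t=0$ in the same way, we obtain
$$\sum_jE\!\int W_{jz}=\lambda,\qquad\Big|\sum_jE\!\int W_{jz}^2-\lambda v(t)\Big|\le C\rho\lambda. \tag{11}$$

*Step 2: upper tail.* For $0<\vartheta\le1$, let $\Lambda_z=\sum_jE(e^{\vartheta W_{jz}(X_j)}-1)$. By (11) and $f\le F$,
$$\Lambda_z\le\vartheta F\lambda+\tfrac12\vartheta^2e^{2m\vartheta}F\lambda v(1+C\rho).$$
Also $\sum_z\Lambda_z\le Cn$ and $Ee^{\vartheta Z_z}-1\le\Lambda_ze^{\Lambda_z}$. Apply Markov's inequality to $e^{\vartheta Z_z}-1$ and sum over $z$. For $x\ge0$ and $\vartheta F\lambda\ge1$, this gives
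$$P\{Z(t)>F\lambda+x\}\le Cn\exp\{-\vartheta x+\tfrac12\vartheta^2e^{2m\vartheta}F\lambda v(1+C\rho)\}. \tag{12}$$

Fix $\eta\in(0,1/2)$ and put $y=y(t)=(2Fv\lambda\log n)^{1/2}$. Choose $x=(1+\eta)y$ and $\vartheta=\{2/(kFv)\}^{1/2}$. The bound becomes
$$Cn^{1-2(1+\eta)+e^{2m\vartheta}(1+C\rho)}.$$
It is at most $Cn^{-\eta}$ once $k$ and $kF$ exceed constants depending only on $\eta,d,m,A_0$.

*Step 3: lower tail.* Let $V_z^+$ be the $\varepsilon_n$-neighbourhood of $V_z$. The set where $f$ is within any given distance of $F$ has positive measure. By Lebesgue's differentiation theorem, for each $a>0$ and all large $n$, at least $c(a,f)\ell^{-d}$ cubes satisfy $\int_{V_z^+}(F-f)\le a\ell^d$.

Let $a\to0$ slowly and keep one parity class of $z$. We obtain $n^{1-o(1)}$ cubes with disjoint neighbourhoods on which $\int_{V_z^+}(F-f)=o(\ell^d)$. The squared means of the $W_{jz}(X_j)$ sum to $O(n\ell^{2d})=o(1)$. So, uniformly over these cubes and over $t$, (11) gives
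$$EZ_z(t)=F\lambda+o(\lambda),\qquad|\operatorname{Var}Z_z(t)-F\lambda v|\le C\rho F\lambda+o(\lambda).$$

Apply Kolmogorov's bound with $x=F\lambda+(1-\eta)y-EZ_z(t)$. Here $x/\varsigma\to\infty$ and $x/\varsigma^2\le C(kF)^{-1/2}$. For $k$ and $kF$ large as before, and for large $n$,
$$P\{Z_z(t)>F\lambda+(1-\eta)y\}\ge n^{-(1+\eta)(1-\eta)^2(1+C\rho)-o(1)}\ge n^{-1+\eta/2}.$$

Over the chosen cubes, the nonnegative vector $(W_{jz}(X_j))_z$ has at most one nonzero coordinate. It is therefore negatively associated. Indeed, increasing functions of disjoint sets of its coordinates, normalised to vanish at zero, are nonnegative and have product zero. Sums of independent negatively associated vectors are negatively associated, and their joint distribution function is at most the product of the marginal ones (Joag-Dev and Proschan 1983). Hence
$$P\{Z(t)\le F\lambda+(1-\eta)y\}\le\exp(-n^{\eta/2-o(1)}).$$

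*Step 4: conclusion.* The bound (12) and the construction of the cubes also apply when $\lambda=\log^2n$. Taking $x=\eta\lambda$ and a small fixed $\vartheta$ in (12) shows that $\hat F\le F+o_P(1)$. Chebyshev's inequality on one of the chosen cubes gives the reverse bound. Thus $\hat F\to F$ in probability.

Return to $\lambda=k\log n$. By a union bound, $|Z(t)-F\lambda-y(t)|\le\eta y(t)$ at all the frequencies used, with probability tending to one. Since $k$ is fixed, $(\hat F-F)\lambda=o_P(y)$. It follows that $\max_t|\hat v(t)-v(t)|\le C\eta+o_P(1)$.

The function $S_n$ is Lipschitz with constant $2m\varepsilon_n$, so passing to a nearest lattice point costs at most $C\rho$. Choose $\eta$ small in terms of $j$, and then $k_j$ large enough for every $F\ge1/j$. □

### Proof of Theorem 2

We have $\inf A\to0$, while $A\ge c$ outside $I_n$. For large $n$, therefore, $A$ has a minimiser $h_*\in I_n$. It is enough to show that, uniformly on $I_n$,
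$$M_{\hat S}-M_{S_n}=e+o_P(A),\qquad\text{where } e\ge0\text{ and }e(h_*)=o(A(h_*)). \tag{13}$$
Indeed, Theorem 1 and $M_{\hat S}(\hat h)\le M_{\hat S}(h_*)$ then give $A(\hat h)\le(1+o_P(1))A(h_*)$. A second use of Theorem 1 transfers this to the ISE.

(i) Fix an integer $i>3/F+1$. By Lemma 2, with probability tending to one, $1/F\le j_0\le i$ and each $\hat S_j$ with $j_0\le j\le i$ has error at most $1/j$ on $\{|t|\le\omega_n\}$. On this event $j=i$ satisfies (3). Hence $\hat\jmath\ge i$, and $\hat S$ has error at most $3/i$. Since $i$ can be arbitrarily large, the error tends to zero in probability. For $h\in I_n$,
$$|M_{\hat S}(h)-M_{S_n}(h)|\le\frac C{nh^d}\Big\{\sup_{|t|\le\omega_n}|\hat S-S_n|+\int_{|t|>\log n}|\kappa|\Big\}.$$
This is (13) with $e=0$.

(ii) Here $nr^{2s+d}\asymp1$. By (2),
$$\hat S=nr^d\Big\{\int(\Psi_r*f_Y)f_Y+2\langle\Psi_r*f_Y,\Delta\rangle+Q_\Psi(r)\Big\}.$$
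The Fourier transform of $\Psi$ is bounded by $C\min(|t|^4,1)$. So the first term contributes $o(nr^{d+2s})=o(1)$. By (8), the second contributes $O_P(n^{1/2}r^{d+s})=O_P(r^{d/2})$.

The calculations (9) and (10) apply to $\Psi$, and $\Psi((U_a-U_b)/r)=1$ within every group. The third term therefore contributes $S_n(0)+O_P(r^{d/2})$. Thus $\hat S-S_n(0)\to0$ in probability.

The expansion in (13) now holds with
$$e(h)=\frac2{nh^d}\int\{K(0)-K(u/h)\}\,\sigma_n(du),\qquad0\le e(h)\le C\frac{\varepsilon_n}hA(h).$$
For each fixed $u>0$, (4) and (5) give $nr^dA(ur)\le Cu^{-d}+o(1)$. Hence $nr^dA(h_*)\to0$, and (4) forces $h_*/r\to\infty$. So $e(h_*)=o(A(h_*))$. □

### Construction for the lower bound

We may assume that $p\le1/2$, and that $p$ is smaller than a constant depending only on $d$, chosen below. Fix $s'\in(s,\min\{s+1/2,2\})$ and put $\delta=\min\{\varepsilon_n/3,n^{-1/(2s'+d)}\}$. Under the assumptions of Theorem 3 there is an infinite set $\mathcal N$ of sample sizes along which
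$$n\delta^{2s+d}\to\infty,\qquad n\delta^{s+d}/\log n\to\infty,\qquad n\delta^{2s'+d}\le1. \tag{14}$$
All limits below are taken along $\mathcal N$.

Call $f_0\in\mathcal F_{s'}$ a *base* if, for some $r_0<2$ and $c>0$, it vanishes for $|x|>r_0$ and satisfies $f_0(x)\ge c(r_0-|x|)^s$ for $|x|<r_0$.

**Lemma 3** *There is $\eta=\eta(K,p)>0$ such that the following holds for every selector, every base $f_0$, every $\alpha>0$ and all large $n\in\mathcal N$. There is $f'\in\mathcal F_{s'}$, supported in $\{|x|\le r_0+\alpha\}$, with*
$$\|f'-f_0\|_{H^s}\le\alpha,\qquad\|f'\|_\infty\le\|f_0\|_\infty+\alpha,$$
*and there is a design of singles and at most $pn$ pairs, under which*
$$P\{\mathrm{ISE}(\hat h)>(1+\eta)\inf_h\mathrm{ISE}(h)\}\ge2/5 .$$

*Proof* Fix smooth radial densities $\psi$ and $q$. Let $\psi$ be radially nonincreasing and supported in the unit ball. Let $q$ be supported in $\{|x|\le3\}$ and positive on $\{|x|\le2\}$. Put $\nu=(1-p)q+p\psi$ and $\tau=(1/3,0,\dots,0)$. The characteristic function $\hat\nu$ is positive at $\tau$.

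For a constant $b$ chosen in Step 4, define
$$f(x)\propto f_0(x)\{1+a\cos(\tau\cdot x/\delta)\},\qquad a^2=\frac{2b}{n\delta^d\,\hat\nu(\tau)^2R(f_0)}.$$
By (14), $a\delta^{-s}\to0$. So $f\to f_0$ uniformly and in $H^s$.

*Step 1: two experiments.* Take independent Poisson numbers of singles and of pairs, with means $(1-p)n$ and $pn/2$. Draw their values from $f$. Displace singles by noise with density $q_\delta$, and members of pairs independently by noise with density $\psi_\delta$. Let $n'$ be the total number of records.

Experiment 1 consists of these records in random order, conditionally on $n'=n$. Its law $P_1$ is a mixture of designs, all with the same density $f$.

For Gaussian white noise $\mathbb W$ on $\mathbb R^d$, put
$$\xi(x)=\sqrt{pn}\int\psi_\delta(x-y)\sqrt{f(y)}\,\mathbb W(dy),\qquad\Gamma=nf*\nu_\delta+\xi,\qquad\bar\Gamma=\int\Gamma.$$
The function $\Gamma$ is smooth and supported in $\{|x|\le r_0+3\delta\}$, and $\bar\Gamma\sim N(n,pn)$. For bounded $u$, the unconditioned process satisfies
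$$E\prod_{a=1}^{n'}\{1+u(Y_a)\}=\exp\Big\{n\int u\,(f*\nu_\delta)+\frac{pn}2\int f\,(\psi_\delta*u)^2\Big\}=E\exp\int u\Gamma .$$
Substitute $1+u=zw$, with $z$ a scalar, and compare coefficients of $z^n$. By polarisation, symmetric measures are determined by the integrals of the functions $w^{\otimes n}$. Hence
$$P(n'=n)\,P_1=E\big[e^{-\bar\Gamma}\Gamma^{\otimes n}/n!\big]. \tag{15}$$

Let $\Omega=\{\Gamma\ge0\}$ and $\pi_n=1_\Omega e^{-\bar\Gamma}\bar\Gamma^n/n!$. In Experiment 2, draw $\Gamma$ from its law reweighted by $\pi_n/E\pi_n$. Then draw $n$ independent records from $g=\Gamma/\bar\Gamma$, with no ties or displacements. Call their law $P_2$.

*Step 2: the experiments are indistinguishable.* The field $\xi$ vanishes outside $\{|x|\le r_0+\delta\}$. Cover this ball by $O(\delta^{-d})$ grid cubes $V'_z$ of diameter $\delta/4$. Choose $x_z$ in the intersection of each cube with the ball, and put
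$$n_z=n\int_{|y-x_z|\le3\delta/2}f(y)\,dy.$$
Since $f_0$ is a base, $\min_zn_z\ge cn\delta^{s+d}$. So $\min_zn_z/\log n\to\infty$.

In the next two paragraphs the constants depend only on $d,\psi,q$. On $V_z'$ we have $nf*\nu_\delta\ge cn_z\delta^{-d}$. Each derivative of $\xi$ of order $i\le d$, multiplied by $\delta^i$, has variance at most $Cpn_z\delta^{-2d}$ there. By Sobolev's inequality on the cube and Jensen's inequality, for a suitable $C$,
$$\Theta_z=\frac{\delta^d\sup_{V_z'}|\xi|}{C\sqrt{pn_z}}\qquad\text{satisfies}\qquad Ee^{\Theta_z^2}\le2. \tag{16}$$
If $\Gamma$ is negative somewhere in $V_z'$, then $\Theta_z^2\ge c_1n_z/p$. Consequently $P(\Omega^c)$ tends to zero faster than any power of $n$, and
$$\int_{V_z'}\Gamma_-\le C_1p\,\Theta_z^2\,1\{\Theta_z^2\ge c_1n_z\}.$$

The cubes can be divided into $D=D(d)$ classes, within each of which the restrictions of $\xi$ are independent. Take $p\le1/(8DC_1)$. Hölder's inequality across the classes gives
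$$E\exp\Big(4\int\Gamma_-\Big)\le\prod_z\big(1+2e^{-c_1n_z/2}\big)\to1.$$

The signed measure inside the expectation in (15) has total variation at most $\exp(2\int\Gamma_-)$. By the Cauchy–Schwarz inequality, the contribution of $\Omega^c$ to (15) is smaller than any power of $n$.

Stirling's formula and $\bar\Gamma\sim N(n,pn)$ give $\pi_n\le Cn^{-1/2}$ and $E\pi_n\ge cn^{-1/2}$. Normalising (15), we obtain
$$\|P_1-P_2\|_{\mathrm{TV}}\to0. \tag{17}$$

We record two further consequences. First, $P(n'=n)\ge cn^{-1/2}$, so Poisson tail bounds give $N/n\to p/2$ in probability in Experiment 1. Second, the weight $\pi_n/E\pi_n$ is bounded, so convergence in probability under the law of $\mathbb W$ carries over to Experiment 2.

By (14) and (16),
$$E\|\xi/n\|_{H^s}^2\le\frac C{n\delta^{2s+d}}\to0,\qquad\|\xi/n\|_\infty=O_P\bigg(\sqrt{\frac{\log n}{n\delta^d}}\bigg)=o_P(1).$$
Thus $g$ meets the requirements on $f'$ with probability tending to one.

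*Step 3: the two risks.* Write $h=u\delta$ and put
$$H_1(u)=\int K_u\,(\psi*\psi),\qquad H_2(u)=\int(K*K)_u\,(\psi*\psi).$$
By (5) and (14), the squared bias due to $f_0$ is $o(\delta^{2s'})=o(1/(n\delta^d))$. By Plancherel's identity and dominated convergence, the squared bias due to the cosine term, multiplied by $n\delta^d$, tends to $b\{1-\kappa(u\tau)\}^2$.

In Experiment 1, $\sigma_n$ is a unit atom at zero plus $(2N/n)(\psi*\psi)_\delta$. So $n\delta^dA(u\delta)$ converges in probability to
$$\Phi_1(u)=b\{1-\kappa(u\tau)\}^2+R(K)u^{-d}+pH_2(u).$$

In Experiment 2, $\sigma_n$ is a unit atom, and the bias has the extra term $(K_h*\xi-\xi)/n$, up to the factor $n/\bar\Gamma\to1$. Its mean squared norm is
$$\frac p{n\delta^d}\{R(\psi)-2H_1(u)+H_2(u)\}.$$
This term is Gaussian, with a covariance operator of norm $O(1/n)$. After multiplication by $n\delta^d$, its squared norm and its inner product with the deterministic bias therefore have variances $O(\delta^d)$. Hence $n\delta^dA(u\delta)$ converges in probability to
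$$\Phi_2(u)=\Phi_1(u)+p\{R(\psi)-2H_1(u)\}.$$
Both convergences are locally uniform in $u>0$, because $|hB'|\le CB$.

*Step 4: no bandwidth suits both experiments.* Let $\Phi_i^*=\min_{(0,1]}\Phi_i>0$. Taking $u=b^{-1/(d+4)}$ shows that $\Phi_i^*=O(b^{d/(d+4)})$ as $b\to\infty$. Fix $b$ large, and then $u_0\in(0,1)$ small, so that
$$\min\big\{c_0b(1-\kappa(\tau))^2,\ R(K)u_0^{-d}\big\}>3\max(\Phi_1^*,\Phi_2^*),$$
where $c_0\le1$ is the constant in Lemma 1. All minimisers of $\Phi_i$ on $(0,1]$ then lie in $(u_0,1)$. By (4) and Lemma 1, in Experiment $i$ we have $n\delta^dA(u\delta)\ge3\Phi_i^*$ for all $u\notin[u_0,1]$, with probability tending to one.

The functions $\Phi_i$ are continuously differentiable, and
$$(\Phi_1-\Phi_2)'(u)=2p\int K(x)\,x\cdot\nabla(\psi*\psi)(ux)\,dx<0.$$
Indeed, $\psi*\psi$ is radially nonincreasing with a strict maximum at zero, and $K$ is positive near zero. So $\Phi_1$ and $\Phi_2$ have no common minimiser. By compactness, there is $\eta\in(0,1/2)$ for which the sets
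$$\mathcal U_i=\{u\in[u_0,1]:\Phi_i(u)\le(1+2\eta)\Phi_i^*\},\qquad i=1,2,$$
are disjoint. The functions $\Phi_i$, and hence $\eta$, do not depend on $f_0$ or $s$.

By (17), for at least one $i$ we have $P_i(\hat h/\delta\notin\mathcal U_i)\ge1/2-o(1)$. Theorem 1 holds along every sequence of designs and of uniformly bounded densities supported in a fixed ball. It thus holds uniformly over them, and applies to both mixtures. In Experiment $i$, therefore, $\mathrm{ISE}(\hat h)>(1+\eta)\inf\mathrm{ISE}$ with probability at least $1/2-o(1)$.

The components of that mixture meet the requirements of the lemma with probability tending to one. For large $n$, one such component has failure probability at least $2/5$. □

### Proof of Theorem 3

We first check that failure at a fixed $n$ is stable. Keep the design and replace $f'$ by a density $f$, both supported in $\{|x|\le2\}$. The law of the records changes by at most $Cn\|f-f'\|$ in total variation. For given records, $\mathrm{ISE}(h)^{1/2}$ changes by at most $\|f-f'\|$, uniformly in $h$. The inequality defining failure is strict. So failure with probability at least $2/5$ at $f'$ implies failure with probability at least $1/3$ throughout some $L^2$ neighbourhood of $f'$.

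Let $w_r$ be the density proportional to $(r^2-|x|^2)^s$ on $\{|x|<r\}$. Its Fourier transform is $O(|t|^{-s-(d+1)/2})$, so $w_r\in\mathcal F_{s'}$. If $f'\in\mathcal F_{s'}$ is supported in $\{|x|\le r\}$ with $r<2$, then $(1-a)f'+aw_r$ is a base for every $a\in(0,1)$.

Start with the base $f^{(1)}=w_1$ and $\alpha_1=1/2$. Given a base $f^{(j)}$, apply Lemma 3 with $\alpha\le\alpha_j$ small enough to keep the support radius below two. This gives a sample size $n_j>n_{j-1}$, a design and a density $f_j'$. Let $\rho_j$ be the radius of an $L^2$ neighbourhood of $f_j'$ on which failure at $n_j$ has probability at least $1/3$.

Put $\alpha_{j+1}=\min(\alpha_j,\rho_j)/8$. Choose a base $f^{(j+1)}=(1-a)f_j'+aw_r$ within $\alpha_{j+1}$ of $f_j'$, both in $H^s$ and in the supremum norm.

The densities $f_j'$ are uniformly bounded, have a common compact support and form a Cauchy sequence in $H^s$. Their limit $f$ belongs to $\mathcal F_s$, and
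$$\|f-f_j'\|\le2\sum_{i>j}\alpha_i<\rho_j\quad\text{for every }j.$$
Use the chosen design at each $n_j$, and independent undisplaced records at all other sample sizes. At this fixed $f$, the selector fails with probability at least $1/3$ at every $n_j$. □
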